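# A Short Proof of the Non-asymptotic Guarantees for Invariance Learning with Missing Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariance learning uses data from several environments to separate stable predictors from spurious ones. Jia and Bradic (2026) adapted environment invariant linear least squares to missing outcomes. They proved a variable selection property and $\ell_2$ error bounds by splitting the empirical objective into 38 error terms. We give a short, self-contained proof. One expansion of a square and one concentration lemma lead to a single quadratic inequality, from which all the guarantees follow. The only outside tools are Bernstein's inequality and the covering number of a sphere. The rates are kept in full, the restriction on the missing ratio disappears, and the leading error term grows with the square root of the penalty parameter rather than linearly. We also show that the original error bound needs a normalization of the noise parameters that its proof uses implicitly, and we give a form of the bound that does not need it.

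## 1 Introduction

A predictor fitted in one environment can fail in another when it relies on associations that do not persist. Peters et al. (2016) proposed to detect stable relationships by comparing environments, and Arjovsky et al. (2019) turned this principle into a training objective. For linear models, Fan et al. (2024) introduced environment invariant linear least squares (EILLS) and established finite-sample guarantees for it.

These methods need observed outcomes. When many outcomes are missing, one can impute them and use the labeled data to remove the resulting bias, as in augmented inverse probability weighting (Robins et al., 1994) and prediction-powered inference (Angelopoulos et al., 2023). Jia and Bradic (2026) apply this correction to EILLS and obtain the Imputation-Adjusted Environment Invariant (IAEI) estimator. Their main result is an $\ell_2$ error bound (their Theorem 3), whose sharper half rests on a variable selection property (their Theorem 2). The proof extends that of Fan et al. It bounds six error terms for the loss and 32 for the penalty, and then compares dozens of effective sample sizes, case by case.

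In this work we prove both theorems by a much shorter route, based on three observations.

1. Imputation enters the objective through a single centered vector in each environment. This vector is a sum of independent terms, and there is no need to decompose it.
2. For each support, the population gradients of all environments, stacked together, lie in a fixed subspace of dimension $O(p)$, however many environments there are. Concentration on that subspace treats the loss and the penalty at once and measures the noise directly against the penalty. The earlier proofs, including the one for complete data, split the gradient into two parts, bound the parts by different arguments, and need further lemmas to recombine them.
3. One inequality for one measure of distance implies the selection property and both error bounds.

The closest earlier argument is that of Fan et al. (2024), and we keep its outline. The comparison with the objective at the true parameter, the discarding of nonnegative squares, the treatment of omitted true variables, and the population inequality (Lemma 1, reproved here) come from that paper. Absorbing noise into an invariance penalty also occurs in Zhang et al. (2026), through the Cauchy–Schwarz inequality and for a different penalty. In our setting that device alone would give the rate $\sqrt{p/n}$ with $n$ labels per environment, whereas the leading term to be proved is $\sqrt{p/(n|\mathcal E|)}$ for $|\mathcal E|$ environments. The second observation retains this gain from pooling. Feng et al. (2026) treat sparse generalized linear models with complete data. Their bound contains a term of order $n^{-1/2}$ that does not decrease with $|\mathcal E|$.

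Section 2 describes the setting and Section 3 recalls the estimator. Section 4 rewrites its objective, Section 5 states the results, and Section 6 concludes. The Supplementary Materials contain the complete proofs.

## 2 Background

### 2.1 Notation

Let $\mathcal E$ be a finite set of environments, with positive weights $\omega^{(e)}$ that sum to one. For $S\subseteq[p]=\{1,\dots,p\}$, let $\mathbb R^S$ be the subspace of vectors in $\mathbb R^p$ supported in $S$, and let $P_S$ be the orthogonal projection onto it.

We work in the space $\mathcal H$ of families $v=(v^{(e)})_{e\in\mathcal E}$ of vectors in $\mathbb R^p$, with
$$
\langle v,v'\rangle=\sum_{e}\omega^{(e)}v^{(e)\top}v'^{(e)},\qquad \|v\|^2=\langle v,v\rangle .
$$
A vector $a\in\mathbb R^p$ is identified with a constant family, so that $\|a\|=\|a\|_2$. Projections and families of matrices act environment by environment. The letter $K$ denotes a positive constant that depends only on the parameters $(\kappa_U,\sigma_x)$ of Section 5 and may change from line to line.

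### 2.2 Data Generating Process

In each environment,
$$
y^{(e)}=\beta^{*\top}x^{(e)}+\varepsilon^{(e)},\qquad \mathbb E[\varepsilon^{(e)}\mid x^{(e)}_{S^*}]=0, \tag{1}
$$
where $S^*=\operatorname{supp}(\beta^*)$. We take $S^*$ nonempty, as the quantities $\min_{j\in S^*}|\beta_j^*|$ and $\log|S^*|$ in the results presuppose. Put
$$
\Sigma^{(e)}=\mathbb E[x^{(e)}x^{(e)\top}],\quad u^{(e)}=\mathbb E[x^{(e)}\varepsilon^{(e)}],\quad \bar\Sigma=\sum_e\omega^{(e)}\Sigma^{(e)},\quad \bar u=\sum_e\omega^{(e)}u^{(e)} .
$$
The set of pooled linear spurious variables is $G_\omega=\operatorname{supp}(\bar u)$. By (1), $P_{S^*}u=0$, and hence $S^*\subseteq G_\omega^c$. We write $p_0=|G_\omega^c|$.

### 2.3 Missing Outcomes

Environment $e$ has $N^{(e)}$ observations, and the outcome is recorded for the first $n^{(e)}$ of them. The averages over all observations and over the labeled ones are $\widehat{\mathbb E}_{N^{(e)}}$ and $\widehat{\mathbb E}_{n^{(e)}}$. Inside these averages we omit the superscript $(e)$. The proof uses four sample sizes:
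$$
n_{\min}=\min_e n^{(e)},\quad n_*=\min_e\frac{n^{(e)}}{\omega^{(e)}},\quad N_*=\min_e\frac{N^{(e)}}{\omega^{(e)}},\quad \bar n=\Big(\sum_e\frac{\omega^{(e)}}{n^{(e)}}\Big)^{-1}.
$$

### 2.4 Imputation

Each environment comes with a non-random imputation rule $\widehat h^{(e)}:\mathbb R^p\to\mathbb R$. Its error is $z^{(e)}=\widehat h^{(e)}(x^{(e)})-y^{(e)}$, and its bias is $\eta^{(e)}=\mathbb E[z^{(e)}]$. We set $\eta_{\max}=\max_e|\eta^{(e)}|$ and $\eta=1\vee\eta_{\max}$.

## 3 Preliminary – The EILLS and IAEI Objectives

Let $S=\operatorname{supp}(\beta)$. The population objective of Fan et al. (2024) is $\mathrm Q=\mathrm R+\gamma\mathrm J$, where
$$
\mathrm R(\beta)=\sum_e\omega^{(e)}\mathbb E\big[(y^{(e)}-\beta^\top x^{(e)})^2\big],\qquad
\mathrm J(\beta)=\sum_e\omega^{(e)}\big\|P_S\,\mathbb E[x^{(e)}(y^{(e)}-\beta^\top x^{(e)})]\big\|_2^2 .
$$
The IAEI estimator $\widehat\beta$ of Jia and Bradic (2026) minimizes $\widehat{\mathrm Q}=\widehat{\mathrm R}+\gamma\widehat{\mathrm J}$ over $\mathbb R^p$, where
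$$
\begin{aligned}
\widehat{\mathrm R}(\beta)&=\sum_e\omega^{(e)}\Big\{\widehat{\mathbb E}_{N^{(e)}}\big[(\widehat h(x)-\beta^\top x)^2\big]+\widehat{\mathbb E}_{n^{(e)}}\big[(y-\beta^\top x)^2-(\widehat h(x)-\beta^\top x)^2\big]\Big\},\\
\widehat{\mathrm J}(\beta)&=\sum_e\omega^{(e)}\Big\|P_S\Big(\widehat{\mathbb E}_{N^{(e)}}\big[x(\widehat h(x)-\beta^\top x)\big]+\widehat{\mathbb E}_{n^{(e)}}\big[x(y-\widehat h(x))\big]\Big)\Big\|_2^2 .
\end{aligned}
$$

## 4 Methodology

For any $\beta$ we write
$$
S=\operatorname{supp}(\beta),\qquad \Delta=\beta-\beta^*,\qquad g=P_S(\Sigma\Delta-u)\in\mathcal H .
$$
By (1), we have $\mathrm J(\beta^*)=0$ and
$$
\mathrm R(\beta)-\mathrm R(\beta^*)=\langle\Delta,\Sigma\Delta-2u\rangle,\qquad \mathrm J(\beta)=\|g\|^2. \tag{2}
$$

The empirical objective has the same form, with $\Sigma$ and $u$ perturbed by the centered quantities
$$
A^{(e)}=\widehat{\mathbb E}_{N^{(e)}}[xx^\top]-\Sigma^{(e)},\qquad
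\xi^{(e)}=\widehat{\mathbb E}_{N^{(e)}}[x(\varepsilon+z)]-\widehat{\mathbb E}_{n^{(e)}}[xz]-u^{(e)} .
$$
Indeed, substituting $y-\beta^\top x=\varepsilon-\Delta^\top x$ and $\widehat h(x)=y+z$ gives
$$
\widehat{\mathrm R}(\beta)-\widehat{\mathrm R}(\beta^*)=\langle\Delta,(\Sigma+A)\Delta-2(u+\xi)\rangle,\qquad
\widehat{\mathrm J}(\beta)=\|g+P_SA\Delta-P_S\xi\|^2 .
$$
In particular, $\widehat{\mathrm J}(\beta^*)=\|P_{S^*}\xi\|^2\le\|P_S\xi\|^2+\|P_{S^*\setminus S}\xi\|^2$. Now expand the square in $\widehat{\mathrm J}(\beta)$, use $P_Sg=g$, and discard $\|P_SA\Delta\|^2$. The term $\|P_S\xi\|^2$ cancels in the difference. Every $\beta$ with $\widehat{\mathrm Q}(\beta)\le\widehat{\mathrm Q}(\beta^*)$ therefore satisfies
$$
\mathrm Q(\beta)-\mathrm Q(\beta^*)\le-\langle\Delta+2\gamma g,A\Delta\rangle+2\langle\Delta+\gamma g,\xi\rangle+2\gamma\|P_SA\Delta\|\,\|P_S\xi\|+\gamma\|P_{S^*\setminus S}\xi\|^2. \tag{3}
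$$

We will compare both sides of (3) with the quantity
$$
D=D(\beta)=\Big(\|\Delta\|^2+\frac{\gamma}{\kappa_L}\|g\|^2\Big)^{1/2},
$$
where $\kappa_L$ is the eigenvalue bound in Condition 2 below.

## 5 Theory

Let $\beta^{(e,S)}$ minimize $\mathbb E[(y^{(e)}-\beta^\top x^{(e)})^2]$ over $\mathbb R^S$. The heterogeneity of these predictors is
$$
\bar{\mathrm d}_S=\sum_e\omega^{(e)}\Big\|\beta^{(e,S)}-\sum_{e'}\omega^{(e')}\beta^{(e',S)}\Big\|_2^2 .
$$
We use the conditions of Jia and Bradic (2026). The first five are required for every $e\in\mathcal E$.

**Condition 1.** The $N^{(e)}$ observations are i.i.d. copies of a pair $(x^{(e)},y^{(e)})$ satisfying (1), and different environments are independent.

**Condition 2.** $\kappa_LI_p\preceq\Sigma^{(e)}\preceq\kappa_UI_p$, where $0<\kappa_L\le1\le\kappa_U$.

**Condition 3.** $\mathbb E\exp(a^\top\bar\Sigma^{-1/2}x^{(e)})\le\exp(\sigma_x^2\|a\|_2^2/2)$ for all $a\in\mathbb R^p$, where $\sigma_x\ge1$.

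**Condition 4.** $\mathbb E\exp(\lambda\varepsilon^{(e)})\le\exp(\sigma_\varepsilon^2\lambda^2/2)$ for all $\lambda\in\mathbb R$, where $\sigma_\varepsilon>0$.

**Condition 5.** $\mathbb E\exp(\lambda(z^{(e)}-\eta^{(e)}))\le\exp(\sigma_z^2\lambda^2/2)$ for all $\lambda\in\mathbb R$, where $\sigma_z>0$.

**Condition 6.** $\bar{\mathrm d}_S>0$ for every $S\subseteq[p]$ that meets $G_\omega$.

Define
$$
\gamma^*=\kappa_L^{-3}\max_{S\cap G_\omega\ne\emptyset}\frac{\|P_S\bar u\|_2^2}{\bar{\mathrm d}_S},\qquad
\mathsf s_+=\min_{j\in S^*}|\beta_j^*|^2,\qquad
\mathsf s_-=\min_{S\cap G_\omega\ne\emptyset}\bar{\mathrm d}_S,
$$
with $\gamma^*=0$ and $\mathsf s_-=\infty$ when $G_\omega$ is empty. The total noise level is
$$
\nu=\sigma_\varepsilon+\sigma_z+\eta_{\max}.
$$
*All results below assume Conditions 1–6 and $\gamma\ge3\gamma^*\vee1$.*

The first lemma is a form of the population inequality of Fan et al. (2024). It shows that the excess objective controls $D$, and that a wrong support forces $D$ to be large.

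**Lemma 1.** For every $\beta\in\mathbb R^p$,
$$
\mathrm Q(\beta)-\mathrm Q(\beta^*)\ge\tfrac25\kappa_LD^2
\qquad\text{and}\qquad
D^2\ge\mathsf s_+|S^*\setminus S|+\gamma\kappa_L\bar{\mathrm d}_S .
$$

### 5.1 High Probability Upper Bounds

A single concentration bound covers all four terms on the right of (3). In its statement, $\xi^{(e)}$ is regarded as a matrix with one column.

**Lemma 2.** Let $(M^{(e)},\rho^{(e)})_e$ be either $(A^{(e)},1/\sqrt{N^{(e)}})_e$ or $(\xi^{(e)},\nu/\sqrt{n^{(e)}})_e$, and put
$$
\|v\|_\rho^2=\sum_e(\omega^{(e)}\rho^{(e)})^2\|v^{(e)}\|_2^2 .
$$
Let $V$ be a subspace of $\mathcal H$, and let $W$ be a subspace of $\mathbb R^p$ in the first case and of $\mathbb R$ in the second. Suppose both are nonzero and non-random. If $t'>0$ and $r=\dim V+\dim W+t'\le5n_{\min}$, then with probability at least $1-\mathrm e^{-t'}$,
$$
|\langle v,Mw\rangle|\le K\sqrt r\,\|v\|_\rho\|w\|_2\qquad\text{for all }v\in V,\ w\in W .
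$$

Combining the two lemmas with (3) gives the central inequality.

**Proposition 1.** There is a constant $c_0$, depending only on $(\kappa_U,\sigma_x)$, with the following property. Let $t>0$ satisfy
$$
n_{\min}\ge p+\log(4|\mathcal E|)+t,\qquad N_*\ge c_0^2\,\gamma\kappa_L^{-2}(p+t), \tag{4}
$$
and define
$$
\delta_q=\frac{c_0\nu}{\kappa_L}\left(\sqrt{\frac{\gamma(q+t)}{n_*}}+\gamma\,\frac{q+\log(2|\mathcal E|)+t}{\bar n}\right),\qquad
\theta=\frac{c_0\gamma\nu^2}{\kappa_L}\cdot\frac{\log(4|\mathcal E||S^*|)+t}{\bar n}.
$$
Fix a set $T$ with $S^*\subseteq T\subseteq[p]$. With probability at least $1-5\mathrm e^{-t}$, every $\beta\in\mathbb R^T$ with $\widehat{\mathrm Q}(\beta)\le\widehat{\mathrm Q}(\beta^*)$ satisfies
$$
D^2\le\delta_{|T|}\,D+\theta\,|S^*\setminus S|. \tag{5}
$$

For $T=[p]$, inequality (5) shows that the set $\{\beta:\widehat{\mathrm Q}(\beta)\le\widehat{\mathrm Q}(\beta^*)\}$ is bounded. Since $\widehat{\mathrm Q}$ is lower semicontinuous, a minimizer exists on this event. The theorems below hold for every minimizer.

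### 5.2 Non-asymptotic Variable Selection Property

**Theorem 1.** There is a constant $c_1$, depending only on $(\kappa_U,\sigma_x,\sigma_\varepsilon,\sigma_z)$, such that the following holds. If $t>0$, $n_{\min}\ge p+\log(4|\mathcal E|)+t$, and
$$
\begin{aligned}
\bar n&\ge c_1\eta^2(\gamma/\kappa_L)\,(p+\log(4|\mathcal E|)+t)\,\big\{\mathsf s_+^{-1/2}+\mathsf s_+^{-1}+(\gamma\kappa_L\mathsf s_-)^{-1/2}\big\},\\
n_*&\ge c_1\eta^2(\gamma/\kappa_L)^2\,(p+t)\,\big\{\mathsf s_+^{-1}+(\gamma\kappa_L\mathsf s_-)^{-1}+1\big\},
\end{aligned} \tag{6}
$$
then
$$
\mathbb P\big[S^*\subseteq\operatorname{supp}(\widehat\beta)\subseteq G_\omega^c\big]\ge1-5\mathrm e^{-t}.
$$

Jia and Bradic assume in addition that every missing ratio $\widehat\tau^{(e)}=1-n^{(e)}/N^{(e)}$ exceeds $0.618$. In place of $n_*$ they use
$$
\tilde n=\min_e\frac{n^{(e)}}{\omega^{(e)}(\widehat\tau^{(e)})^k},\qquad k=2\text{ if }\eta_{\max}\ge1,\quad k=1\text{ otherwise}.
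$$
Since $0.618^{-2}<3$, their assumption gives $n_*\le\tilde n\le3n_*$. Theorem 1 thus contains both cases of their Theorem 2, with failure probability $5\mathrm e^{-t}$ in place of $37\mathrm e^{-t}$. Their further hypothesis comparing two bias-adjusted sample sizes is not needed.

### 5.3 Non-asymptotic $\ell_2$ Error Bound

**Theorem 2.** If $t>0$ satisfies (4), then with probability at least $1-5\mathrm e^{-t}$,
$$
\|\widehat\beta-\beta^*\|_2\le\delta_p+\theta\sqrt{|S^*|/\mathsf s_+}\,.
$$
Under the hypotheses of Theorem 1, with probability at least $1-10\mathrm e^{-t}$,
$$
\|\widehat\beta-\beta^*\|_2\le\delta_{p_0}.
$$

The four bounds in Theorem 3 of Jia and Bradic follow by substitution. They are (7) and (8) below, each in the two cases $\eta=\eta_{\max}$ and $\eta=1$.

**Corollary 1.** Suppose $\min_e\widehat\tau^{(e)}>0.618$ and $\sigma_\varepsilon,\sigma_z\ge1$. There is a constant $c_2$, depending only on $(\kappa_U,\sigma_x)$, such that the following holds. If $t>0$, $n_{\min}\ge p+\log(4|\mathcal E|)+t$ and $N_*\ge c_2(\gamma/\kappa_L)^2(p+t)$, then with probability at least $1-5\mathrm e^{-t}$,
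$$
\frac{\|\widehat\beta-\beta^*\|_2}{\sigma_\varepsilon^2\sigma_z^2(\gamma/\kappa_L)}\le c_2\left(\sqrt{\frac{(p+t)\eta^2}{\tilde n}}+\frac{(p+\log(2|\mathcal E|)+t)\eta^2}{\bar n}+\frac{\sqrt{|S^*|}\,(\log(4|\mathcal E||S^*|)+t)\eta^2}{\bar n\,\min_{j\in S^*}|\beta_j^*|}\right). \tag{7}
$$
If (6) also holds, then with probability at least $1-10\mathrm e^{-t}$,
$$
\frac{\|\widehat\beta-\beta^*\|_2}{\sigma_\varepsilon\sigma_z(\gamma/\kappa_L)}\le c_2\left(\sqrt{\frac{(p_0+t)\eta^2}{\tilde n}}+\frac{(p_0+\log(2|\mathcal E|)+t)\eta^2}{\bar n}\right). \tag{8}
$$

**Remark 1.** The normalization $\sigma_\varepsilon,\sigma_z\ge1$ is not written in the original statement, but its proof uses it to bound sums of these parameters by products. It excludes no distribution, because Conditions 4 and 5 persist when the parameters are increased. Theorem 2 holds without it.

For (7), some such normalization is necessary. Take one environment, $p=1$, $x\sim N(0,1)$, $y=x$ and $\widehat h(x)=x+b$ with $b\ne0$. Then $G_\omega$ is empty, and the conditions hold for all positive $\sigma_\varepsilon$ and $\sigma_z$. The unique minimizer of $\widehat{\mathrm R}$ is a zero of $\widehat{\mathrm J}$, so
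$$
\widehat\beta-\beta^*=b\,\frac{\widehat{\mathbb E}_N[x]-\widehat{\mathbb E}_n[x]}{\widehat{\mathbb E}_N[x^2]},
$$
which is almost surely nonzero when $n<N$. Letting $\sigma_\varepsilon\sigma_z\to0$ in (7) would force it to vanish with positive probability. Letting $b\to-\infty$ shows that $\eta_{\max}$ must be defined with absolute values, as it is in the appendix of Jia and Bradic.

## 6 Conclusion

The guarantees for the IAEI estimator all follow from the quadratic inequality (5). Keeping the population gradient whole shortens its proof and also replaces $\gamma$ by $\sqrt\gamma$ in the leading term. After Section 4, the missing outcomes affect only one step, the bound on the summands of $\xi$ in Lemma 2. Since $n^{(e)}=N^{(e)}$ is allowed, the same argument covers low-dimensional EILLS with complete data.

## References

Angelopoulos, A. N., Duchi, J. C., and Zrnic, T. (2023). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

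Arjovsky, M., Bottou, L., Gulrajani, I., and Lopez-Paz, D. (2019). Invariant risk minimization. arXiv:1907.02893.

Fan, J., Fang, C., Gu, Y., and Zhang, T. (2024). Environment invariant linear least squares. *The Annals of Statistics*, 52(5):2268–2292.

Feng, Y., Zhou, S., Guo, X., and Kong, L. (2026). Sparse environment-invariant generalized linear model: From statistics to optimization. arXiv:2612.03149.

Jia, Y. and Bradic, J. (2026). Multi-environment invariance learning with missing data. arXiv:2601.07247.

Peters, J., Bühlmann, P., and Meinshausen, N. (2016). Causal inference by using invariant prediction: Identification and confidence intervals. *Journal of the Royal Statistical Society, Series B*, 78(5):947–1012.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89(427):846–866.

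Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, X., Mazumder, R., and Taeb, A. (2026). Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942.

# Supplementary Materials

## A Preliminaries

Let $\|X\|_{\psi_2}=\inf\{c>0:\mathbb E\exp(X^2/c^2)\le2\}$ be the sub-Gaussian norm, and let $C$ denote absolute constants. If $\mathbb E\exp(\lambda X)\le\exp(\sigma^2\lambda^2/2)$ for all $\lambda$, then $\|X\|_{\psi_2}\le C\sigma$ (Vershynin, 2018, Proposition 2.5.2). Conditions 2–5 therefore give
$$
\|a^\top x^{(e)}\|_{\psi_2}\le K\|a\|_2,\qquad \|\varepsilon^{(e)}\|_{\psi_2}+\|z^{(e)}\|_{\psi_2}\le C\nu. \tag{9}
$$

**Fact 1** (Bernstein's inequality; Vershynin, 2018, Theorem 2.8.1 with Lemma 2.7.7 and centering). Let $(X_i,Y_i)$ be finitely many independent pairs with $\|X_i\|_{\psi_2}\|Y_i\|_{\psi_2}\le\alpha_i$. For $s>0$, with probability at least $1-2\mathrm e^{-s}$,
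$$
\Big|\sum_i\big(X_iY_i-\mathbb E[X_iY_i]\big)\Big|\le C\big(\|\alpha\|_2\sqrt s+\|\alpha\|_\infty s\big).
$$

**Fact 2** (Vershynin, 2018, Corollary 4.2.13). The unit sphere of a $d$-dimensional Euclidean space has a $1/4$-net with at most $9^d$ points.

The norm of a bilinear form $B$ is at most twice the maximum of $|B|$ over a product of two such nets. This follows from the identity $B(v,w)-B(v',w')=B(v-v',w)+B(v',w-w')$.

## B Proofs for Non-asymptotic Results

### B.1 Proof of Lemma 1

The normal equations for $\beta^{(e,S)}$ give $g^{(e)}=P_S\Sigma^{(e)}(\beta-\beta^{(e,S)})$, and $\beta-\beta^{(e,S)}$ lies in $\mathbb R^S$. By Condition 2, and because a weighted mean minimizes the weighted sum of squared distances,
$$
\|g\|^2\ge\kappa_L^2\sum_e\omega^{(e)}\|\beta-\beta^{(e,S)}\|_2^2\ge\kappa_L^2\,\bar{\mathrm d}_S .
$$
Also $\Delta_j=-\beta_j^*$ for $j\in S^*\setminus S$, so $\|\Delta\|^2\ge\mathsf s_+|S^*\setminus S|$. These two bounds prove the second claim.

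Next,
$$
\|P_S\bar u\|_2^2\le\gamma^*\kappa_L^3\,\bar{\mathrm d}_S\le\tfrac13\gamma\kappa_L\|g\|^2 .
$$
The first inequality is the definition of $\gamma^*$ if $S$ meets $G_\omega$, and otherwise its left side is zero. Since $\Delta$ is supported in $S\cup S^*$ and $\bar u$ vanishes on $S^*$,
$$
2\langle\Delta,u\rangle=2\Delta^\top P_S\bar u\le\frac{2}{\sqrt3}\sqrt{\gamma\kappa_L}\,\|\Delta\|\,\|g\|\le\frac{\kappa_L\|\Delta\|^2+\gamma\|g\|^2}{\sqrt3}=\frac{\kappa_LD^2}{\sqrt3}.
$$
Hence (2) gives $\mathrm Q(\beta)-\mathrm Q(\beta^*)\ge(1-3^{-1/2})\kappa_LD^2\ge\frac25\kappa_LD^2$. ∎

### B.2 Proof of Lemma 2

Fix $v\in V$ and $w\in W$ with $\|v\|_\rho=\|w\|_2=1$. We can write
$$
\langle v,Mw\rangle=\sum_e\sum_{i=1}^{N^{(e)}}\big(X_i^{(e)}Y_i^{(e)}-\mathbb E[X_i^{(e)}Y_i^{(e)}]\big),\qquad X_i^{(e)}=\omega^{(e)}v^{(e)\top}x_i^{(e)},
$$
where, in the two cases respectively,
$$
Y_i^{(e)}=\frac{w^\top x_i^{(e)}}{N^{(e)}}
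\qquad\text{and}\qquad
Y_i^{(e)}=w\left(\frac{\varepsilon_i^{(e)}+z_i^{(e)}}{N^{(e)}}-\mathbf 1\{i\le n^{(e)}\}\frac{z_i^{(e)}}{n^{(e)}}\right).
$$
The pairs are independent by Condition 1. By (9), $\|Y_i^{(e)}\|_{\psi_2}$ is at most $K/N^{(e)}$ in the first case, and at most $C\nu\big(1/N^{(e)}+\mathbf 1\{i\le n^{(e)}\}/n^{(e)}\big)$ in the second. In both cases,
$$
\sum_i\|Y_i^{(e)}\|_{\psi_2}^2\le K(\rho^{(e)})^2,\qquad \max_i\|Y_i^{(e)}\|_{\psi_2}\le\frac{K\rho^{(e)}}{\sqrt{n_{\min}}}.
$$
Since $\|X_i^{(e)}\|_{\psi_2}\le K\omega^{(e)}\|v^{(e)}\|_2$ and $\|v\|_\rho=1$, Fact 1 applies with $\|\alpha\|_2\le K$ and $\|\alpha\|_\infty\le K/\sqrt{n_{\min}}$. Take $s=3r$ and recall that $r\le5n_{\min}$. Outside an event of probability at most $2\mathrm e^{-3r}$,
$$
|\langle v,Mw\rangle|\le K\big(\sqrt r+r/\sqrt{n_{\min}}\big)\le K\sqrt r .
$$
Now apply this to all pairs in a product of $1/4$-nets for the unit spheres of $(V,\|\cdot\|_\rho)$ and $(W,\|\cdot\|_2)$. By Fact 2 and $18<\mathrm e^3$, the total failure probability is at most $2\cdot9^{\dim V+\dim W}\mathrm e^{-3r}\le\mathrm e^{-t'}$. Passing from the nets to the spheres doubles $K$. ∎

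### B.3 Proof of Proposition 1

Put $q=|T|$, $L=q+\log(2|\mathcal E|)+t$ and $L'=\log(4|\mathcal E||S^*|)+t$. By (4), each of $q+t$, $L$ and $L'$ is at most $n_{\min}$. We apply Lemma 2 to three kinds of subspaces $V$, always with $W=\mathbb R^T$ for $A$ and $W=\mathbb R$ for $\xi$.

*Step 1. One support.* For each of the $2^q$ sets $S\subseteq T$, take $t'=q+t$ and
$$
V_S=\{a+P_S(\Sigma b-cu):\ a,b\in\mathbb R^T,\ c\in\mathbb R\}.
$$
Then $\dim V_S\le2q+1$, so $r\le5(q+t)$. In the two cases, $\|v\|_\rho$ is at most $\|v\|/\sqrt{N_*}$ and $\nu\|v\|/\sqrt{n_*}$ respectively. Except with probability at most $2\mathrm e^{-t}$, we therefore have, for all $S\subseteq T$, $v\in V_S$ and $w\in\mathbb R^T$,
$$
|\langle v,Aw\rangle|\le K\sqrt{\frac{q+t}{N_*}}\,\|v\|\,\|w\|,\qquad |\langle v,\xi\rangle|\le K\nu\sqrt{\frac{q+t}{n_*}}\,\|v\|. \tag{10}
$$

*Step 2. One environment.* For each $e$, let $V$ consist of the families that lie in $\mathbb R^T$ at $e$ and vanish elsewhere. Take $t'=t+\log|\mathcal E|$, so that $r\le2L$. Lemma 2 then reads $\|P_TM^{(e)}w\|_2\le K\rho^{(e)}\sqrt L\,\|w\|_2$. Square this, sum with weights $\omega^{(e)}$, and use $N^{(e)}\ge n^{(e)}$. Except with probability at most $2\mathrm e^{-t}$, for all $w\in\mathbb R^T$,
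$$
\|P_TAw\|\le K\sqrt{L/\bar n}\,\|w\|,\qquad \|P_T\xi\|\le K\nu\sqrt{L/\bar n}. \tag{11}
$$

*Step 3. One coordinate.* For each $e$ and each $j\in S^*$, let $V$ be the line of families supported on coordinate $j$ of environment $e$. Take $t'=t+\log(|\mathcal E||S^*|)$, so that $r=2+t'\le2L'$. Lemma 2 for $\xi$ reads $|\xi_j^{(e)}|\le K\nu\sqrt{L'/n^{(e)}}$. Except with probability at most $\mathrm e^{-t}$, for all $S$,
$$
\|P_{S^*\setminus S}\xi\|^2\le K\nu^2\,(L'/\bar n)\,|S^*\setminus S|. \tag{12}
$$

*Step 4. Conclusion.* With probability at least $1-5\mathrm e^{-t}$, (10)–(12) all hold. Let $\beta\in\mathbb R^T$ satisfy $\widehat{\mathrm Q}(\beta)\le\widehat{\mathrm Q}(\beta^*)$. Then $S\subseteq T$ and $\Delta\in\mathbb R^T$, so $\Delta+\gamma g$ and $\Delta+2\gamma g$ lie in $V_S$. Both have norm at most $3\sqrt\gamma\,D$, because $\|\Delta\|\le D$, $\gamma\|g\|\le\sqrt{\gamma\kappa_L}\,D$ and $\kappa_L\le1\le\gamma$.

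Inserting Lemma 1 and (10)–(12) into (3) gives
$$
\tfrac25\kappa_LD^2\le K\left\{\sqrt{\frac{\gamma(q+t)}{N_*}}\,D^2+\nu\sqrt{\frac{\gamma(q+t)}{n_*}}\,D+\frac{\gamma\nu L}{\bar n}\,D+\frac{\gamma\nu^2L'}{\bar n}\,|S^*\setminus S|\right\}.
$$
Set $c_0=5K$ for this value of $K$. By (4), the first term on the right is at most $\kappa_LD^2/5$. Subtracting it and dividing by $\kappa_L/5$ proves (5). ∎

### B.4 Proof of Theorem 1

Put $\mathsf s=\min\{\mathsf s_+,\gamma\kappa_L\mathsf s_-\}$ and $a=1+\sigma_\varepsilon+\sigma_z$, so that $\nu\le a\eta$. Since $\gamma\ge1$, $\eta\ge1$ and $\log|S^*|\le p$, the inequalities (6) give
$$
N_*\ge n_*\ge c_1\gamma\kappa_L^{-2}(p+t),\qquad
\theta\le\frac{c_0a^2}{c_1}\,\mathsf s_+,\qquad
\delta_p\le c_0a\big(c_1^{-1/2}+c_1^{-1}\big)\sqrt{\mathsf s}.
$$
Choose $c_1$, depending only on $c_0$ and $a$, so large that (4) holds, $\theta\le\mathsf s_+/2$ and $\delta_p\le\sqrt{\mathsf s}/4$.

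Apply Proposition 1 with $T=[p]$ to $\beta=\widehat\beta$. By Lemma 1, $\theta|S^*\setminus S|\le D^2/2$, so (5) gives $D\le2\delta_p<\sqrt{\mathsf s}$. By Lemma 1 again,
$$
\mathsf s_+|S^*\setminus S|+\gamma\kappa_L\bar{\mathrm d}_S<\min\{\mathsf s_+,\gamma\kappa_L\mathsf s_-\}.
$$
Thus $S^*\setminus S$ is empty and $\bar{\mathrm d}_S<\mathsf s_-$. The latter implies that $S$ does not meet $G_\omega$. ∎

### B.5 Proof of Theorem 2 and Corollary 1

The number $|S^*\setminus S|$ is at most $|S^*|$ and, by Lemma 1, at most $D^2/\mathsf s_+$. It is therefore at most their geometric mean $D\sqrt{|S^*|/\mathsf s_+}$. Inequality (5) with $T=[p]$ now gives
$$
\|\widehat\beta-\beta^*\|_2\le D(\widehat\beta)\le\delta_p+\theta\sqrt{|S^*|/\mathsf s_+}\,.
$$

Under the hypotheses of Theorem 1, condition (4) holds, as shown in B.4. Intersect the event of Theorem 1 with the event of Proposition 1 for the non-random set $T=G_\omega^c$. The intersection has probability at least $1-10\mathrm e^{-t}$. On it, $\widehat\beta\in\mathbb R^T$ and $S^*\setminus S=\emptyset$, so (5) gives $\|\widehat\beta-\beta^*\|_2\le D(\widehat\beta)\le\delta_{p_0}$. This proves Theorem 2.

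In Corollary 1, the hypotheses imply (4) once $c_2\ge c_0^2$. They also give
$$
\nu\le3\sigma_\varepsilon\sigma_z\eta,\qquad 1/n_*\le3/\tilde n,\qquad \sqrt\gamma\le\gamma,\qquad \eta\le\eta^2,\qquad \sigma_\varepsilon\sigma_z\le\sigma_\varepsilon^2\sigma_z^2 .
$$
Substituting these into $\delta_p$, $\delta_{p_0}$ and $\theta$ yields (7) and (8) with $c_2=\max\{c_0^2,9c_0\}$. ∎
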